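# A three-sentence analysis of Devroye's generator for the truncated negative gamma distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a three-sentence proof that Devroye's generator for the density proportional to $x^{-\lambda}e^{-x}$ on $[s,t)$, where $\lambda\ge1$ and $0<s<t\le\infty$, needs at most $e+2$ loops on average. The same argument leads to the best possible constant, $(\sqrt e+2)/(2\sqrt e-2)=2.812\ldots$

*Keywords:* Random variate generation; Rejection method; Log-concavity; Expected time analysis

## 1. Introduction

This note concerns the cost of sampling from a density proportional to

$$f(x)=x^{-\lambda}e^{-x},\qquad s\le x<t,$$

with $\lambda\ge1$ and $0<s<t\le\infty$. Devroye [5] named this the truncated negative gamma law and designed a rejection algorithm for it. His main theorem says that the expected number of loops is at most $e+2=4.718\ldots$, whatever the three parameters are.

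The proof in [5], the only earlier one that we know, is already short. It inscribes a rectangle under the density, splits the resulting bound into two terms, and estimates them separately. The second term involves the slope of the tail of the dominating curve. It is handled by two cases, one of which needs the inequality $(s+\frac12)\log(1+\frac1{2s})\ge\frac12$.

We replace these steps by a comparison with one straight line, followed by the integration of $e^{-x}$ and $e^{-x/2}$. The formula for the slope, the two cases and the logarithmic inequality all drop out. The algorithm and the range of the parameters are unchanged.

Section 2 contains the whole proof. The later sections are by-products: they give the exact worst case of the algorithm, and treat $\lambda=1$ and $0\le\lambda<1$ with no further estimates.

## 2. The transformed density and its chord

We first recall the construction in [5]. If $X$ has density proportional to $f$, then $\log(X/s)$ has density proportional to $e^{h}$ on $[0,z_0)$, where $z_0=\log(t/s)$ and

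$$-h(y)=(\lambda-1)y+s(e^y-1),\qquad y\ge0. \tag{1}$$

Both terms on the right are convex, nondecreasing and zero at the origin. The second reaches $1/2$ at $z_1$ and the first at $z_2$, where

$$z_1=\log\Big(1+\frac1{2s}\Big),\qquad z_2=\frac1{2(\lambda-1)},$$

with $z_2=\infty$ for $\lambda=1$. Let

$$z=\min(z_0,z_1,z_2),$$

and let $w$ be an index with $z=z_w$. Ties may be broken in any way.

The dominating curve $G$ is flat up to $z$. If $w=0$, it stops there, as does the density. If $w>0$, it has a tail given by the tangent to $h$ at $z$:

$$G(y)=\begin{cases}1&\text{if }0\le y\le z,\\ \exp\big(h(z)+(y-z)h'(z)\big)\,\mathbb 1_{[w>0]}&\text{if }y>z.\end{cases}$$

As $h$ is concave and nonpositive, $e^h\le G$ on $[0,z_0)$. Each loop draws $W$ with density proportional to $G$, and accepts it with probability $\mathbb 1_{[W<z_0]}\,e^{h(W)}/G(W)$. The number $N$ of loops is therefore geometric, with

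$$\mathbb E\{N\}=\frac{\int_0^\infty G(y)\,dy}{\int_0^{z_0}e^{h(y)}\,dy}. \tag{2}$$

The statement in [5] also allows $s=t$. There the first candidate, $W=0$, is accepted and $N=1$, so we assume $s<t$ in the proofs.

Our only tool is that a chord of a concave function lies below the graph, while its extension lies above the tangent at the endpoint. Chord bounds are classical in random variate generation, and we claim no credit for them. They underlie Devroye's universal inequality [2], the squeeze of Gilks and Wild [8] and the envelope of Gilks [7], and they appear again in [6, Section 5]. Closest to our argument are the analyses of flat-topped curves with tangent tails by Devroye [3, Section VII.2.6], [4] and Hörmann [9]; see also [10, Lemma 3]. Chewi et al. [1] bound a tail from a point at which the log-density has dropped by at least $1/2$, as we do. The inequality $-h(z)\le1$ is from [5]. What we add is that $-h(z)\ge1/2$ whenever $G$ has a tail, so that one chord controls both integrals in (2).

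**Theorem 1.** *For all $\lambda\ge1$ and $0<s\le t\le\infty$ with $s$ finite, the number of loops of the method above satisfies*

$$\mathbb E\{N\}\le\frac{1+2e^{-1/2}}{1-e^{-1}}=3.501\ldots<e+2.$$

**Proof.** At $y=z$, both terms of (1) lie in $[0,1/2]$ and one of them equals $1/2$ if $w>0$, so $u\stackrel{\rm def}{=}-h(z)$ is at most $1$, and at least $1/2$ if $G$ has a tail. Since $h$ is concave, the line $y\mapsto-uy/z$, which meets its graph at $0$ and $z$, lies below $h$ on $[0,z]$ and above the tangent at $z$ on $[z,\infty)$. Hence $e^{h(zx)}\ge e^{-x}$ for $0\le x\le1$ and $G(zx)\le e^{-x/2}$ for $x>1$, and putting $y=zx$ in (2), where $z_0\ge z$, gives

$$\mathbb E\{N\}\le\frac{1+\int_1^\infty e^{-x/2}\,dx}{\int_0^1e^{-x}\,dx}=\frac{1+2e^{-1/2}}{1-e^{-1}}.\qquad\Box$$

## 3. The rejection algorithm and its worst case

For reference, here is Devroye's algorithm with its two loops merged. The variable $a$ is $-h'(z)$, $b$ is the area under the tail, and $L$ is $\log G(W)$.

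```
[Devroye's generator for λ ≥ 1 and 0 < s < t ≤ ∞.]

[Set-up]
  compute z0, z and w as in Section 2
  a ← λ − 1 + s exp(z)
  b ← exp(h(z))/a if w > 0, and b ← 0 otherwise
[Generation]
  repeat
    draw independent U, V (uniform on [0,1]) and E, E* (standard exponential)
    if V ≤ z/(z+b) then W ← zU,       L ← 0
                   else W ← z + E/a,  L ← h(z) − E
  until W < z0 and E* > L − h(W)
  return X ← s exp(W)
```

In the proof of Theorem 1 we replaced $u$ by $1/2$ in the numerator and by $1$ in the denominator. If we keep $u$ instead, the same line gives

$$\mathbb E\{N\}\le\frac{1+\int_1^\infty e^{-ux}\,dx}{\int_0^1e^{-ux}\,dx}=\frac{u+e^{-u}}{1-e^{-u}}\stackrel{\rm def}{=}R(u)\qquad\text{if }w>0. \tag{3}$$

Without a tail, it gives

$$\mathbb E\{N\}\le\frac1{\int_0^1e^{-x}\,dx}=\frac e{e-1}<R(1)\qquad\text{if }w=0. \tag{4}$$

These two bounds do not depend on the form of (1). They hold whenever $h$ is differentiable, concave and nonincreasing, $h(0)=0$, and $0<u=-h(z)\le1$.

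**Theorem 2.** *For the algorithm above,*

$$\sup_{\substack{0<s<t\le\infty\\ \lambda\ge1}}\mathbb E\{N\}=\frac{\sqrt e+2}{2\sqrt e-2}=2.812\ldots$$

**Proof.** The constant is $C=R(1/2)$, and $R(1)=(e+1)/(e-1)=2.163\ldots<C$. For $u>0$, the inequality $R(u)\le C$ is equivalent to $u+(1+C)e^{-u}\le C$. The left side is convex in $u$, so the inequality extends from $u=1/2$ and $u=1$ to all of $[1/2,1]$. With (3) and (4), this proves the upper bound.

For the lower bound, take $\lambda=3/2$ and $t=se^{1+s}$, and let $s\downarrow0$. Then $z_0=1+s$, $z_1\to\infty$ and $z_2=1$, so eventually $z=1$ and $w=2$. Moreover, $h'(1)\to-1/2$, and $h(y)\to-y/2$ uniformly on $[0,2]$. By (2),

$$\mathbb E\{N\}\to\frac{1+2e^{-1/2}}{2(1-e^{-1/2})}=C.\qquad\Box$$

## 4. The boundary case $\lambda=1$

For $\lambda=1$ and $t=\infty$, Devroye [5, Section 4] changes the threshold and reports the bound $e+1$. When $\lambda=1$, only the second term of (1) is present, and we may let it rise to $1$ by taking $z_1=\log(1+1/s)$. Then $u\le1$, with equality if $w>0$. For this threshold, (3) and (4) give

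$$\mathbb E\{N\}\le\frac{e+1}{e-1}$$

for all $0<s<t\le\infty$.

## 5. The truncated gamma density with shape in $(0,1]$

Now let $0\le\lambda<1$, $\beta=1-\lambda$ and $0\le s<t\le\infty$. If $X$ has density proportional to $f$, then $X^\beta-s^\beta$ has density proportional to $e^h$ on $[0,z_0)$, where now

$$h(y)=s-(y+s^\beta)^{1/\beta},\qquad z_0=t^\beta-s^\beta.$$

Put $z_1=(1+s)^\beta-s^\beta$ and $z=z_w=\min(z_0,z_1)$, and define $G$ as in Section 2. Up to the shift by $s^\beta$, rejection from $G$ is the algorithm of [5, Section 5]. Theorem 2 of that paper bounds its expected number of loops by $e^2/(e-1)=4.300\ldots$

**Theorem 3.** *For the rejection method of this section,*

$$\sup_{\substack{0\le s<t\le\infty\\ 0\le\lambda<1}}\mathbb E\{N\}=\frac{e+1}{e-1}=2.163\ldots$$

**Proof.** The function $h$ is concave and strictly decreasing, with $h(0)=0$ and $h(z_1)=-1$. So $0<u\le1$, with $u=1$ if $w>0$, and (3) and (4) give $\mathbb E\{N\}\le R(1)$. For $\lambda=s=0$ and $t>1$, we have $h(y)=-y$ and $z=w=1$. Then (2) equals $(1+e^{-1})/(1-e^{-t})$, which tends to $R(1)$ as $t\downarrow1$. $\Box$

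## References

[1] S. Chewi, P. Gerber, C. Lu, T. Le Gouic, P. Rigollet, The query complexity of sampling from strongly log-concave distributions in one dimension, 2021, arXiv:2105.14163.

[2] L. Devroye, A simple algorithm for generating random variates with a log-concave density, Computing 33 (1984) 247–257.

[3] L. Devroye, Non-Uniform Random Variate Generation, Springer-Verlag, New York, 1986.

[4] L. Devroye, Random variate generation for the generalized inverse Gaussian distribution, Stat. Comput. 24 (2014) 239–246.

[5] L. Devroye, Random variate generation for the truncated negative gamma distribution, Math. Comput. Simulation 181 (2021) 51–56.

[6] L. Devroye, The acceptance-complement method revisited, 2026, arXiv:2607.21275.

[7] W.R. Gilks, Derivative-free adaptive rejection sampling for Gibbs sampling, in: J. Bernardo, J. Berger, A.P. Dawid, A.F.M. Smith (Eds.), Bayesian Statistics 4, Oxford University Press, 1992.

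[8] W.R. Gilks, P. Wild, Adaptive rejection sampling for Gibbs sampling, Appl. Stat. 41 (1992) 337–348.

[9] W. Hörmann, A rejection technique for sampling from T-concave distributions, ACM Trans. Math. Software 21 (1995) 182–193.

[10] S. Power, A uniformly efficient rejection sampler for the multivariate expectile-based distribution, 2026, arXiv:2609.27885.
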